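# A Short Proof of the Minimax Rate of SCAN via a Geometric Expansion of the Sigmoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** SCAN is a neural functional ANOVA model in which each basis function is the sigmoid of a sparse sum of univariate units. Park, Kim and Kim proved that its least squares estimator attains the minimax rate up to a logarithmic factor. We give a shorter, self-contained proof. Expanding the outer sigmoid in a geometric series shows that a suitable network is exactly a signed average of the target over a random grid point. The approximation error then follows from one second-moment bound, and the estimation error from one exponential-moment bound. The proof also reduces the approximation constant for a component of order $d$ from $4^d$ to $4$, removes the exponential remainder, and halves the required growth exponent of the parameter bound. Component selection consistency follows by a short additional argument.

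**Index Terms.** Component selection, functional ANOVA models, minimax rate, sigmoid networks

## I. Introduction

A regression function of many features can be estimated accurately when it is a sum of components that each involve only a few of them. SCAN (Scalable Component Additive Networks), proposed by Park, Kim and Kim [1], fits such a sum without a list of candidate interactions. Their main theorem [1, Theorem IV.3] bounds the squared error of the clipped least squares estimator by $C(\log n)^3n^{-2\rho/(2\rho+d)}$ when the components are $\rho$-Hölder and have order at most $d$.

The main obstacle is approximation. A SCAN basis function is monotone in each feature, so it cannot be a bump on an interior grid cell. The proof in [1] builds approximate indicators of orthants, analyzes three saturation cases, and forms approximate cell indicators by summation by parts. It then estimates the cells near to and far from the evaluation point separately. The rate follows from a covering argument over all selection patterns and an oracle inequality imported from [2].

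In this paper we replace the localization analysis by an exact identity, and we prove the statistical bound directly. Table I compares the two proofs.

**Table I. Comparison of the proofs,** with $r^d$ basis functions for a component of order $d$, Hölder constant $L$ and sup norm at most $F$.

| | Proof in [1] | This paper |
|---|---|---|
| Approximation | Saturation cases, summation by parts, near and far cells | One identity and one second moment |
| Covering | All selection patterns, Lipschitz bound for softmax | One box of coefficients |
| Imported result | Oracle inequality [2] | None |
| Sup-norm error | $4^dLd^{\rho/2}r^{-\rho}+2^{d+1}Fr^de^{-r/2}$ | $4Ld^{\rho/2}r^{-\rho}$ |
| Parameter size | $O(r^2)$ | $O(r\log r)$ |

We make three contributions.

- We prove the approximation theorem of [1] with a smaller error and smaller parameters.
- We prove the main theorem of [1] at full strength, for a wider range of tuning parameters and without importing any empirical process theorem.
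- We deduce the selection theorem of [1] by the same elementary tools. This part is not needed for the rate.

## II. Background and Preliminaries

### A. Notations

Let $[p]=\{1,\dots,p\}$, $\mathcal X=[0,1]^p$, $\mathbf x_S=(x_j)_{j\in S}$ and $\sigma(u)=1/(1+e^{-u})$. Inequalities between vectors are coordinatewise. The input $\mathbf X\in\mathcal X$ has law $\mu$. We write $\|\cdot\|_{2,\mu}$ for the $L_2(\mu)$ norm and $\|\cdot\|_{2,n}$ for the empirical $L_2$ norm on the inputs $\mathbf X_1,\dots,\mathbf X_n$. The map $\mathcal T_\beta$ clips a real number to $[-\beta,\beta]$. The symbol $\lesssim$ hides a constant independent of $n$.

### B. The SCAN Model

Fix a temperature $\mathbb T>0$ and a threshold $\epsilon_\alpha>0$. A SCAN function with $T$ basis functions is

$$
f(\mathbf x)=\sum_{t=1}^T w_t\,\sigma\Big(\sum_{j=1}^p\tilde\alpha_{j,t}\,\mathcal B_{j,t}(x_j)\Big),
$$

where

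$$
\mathcal B_{j,t}(x)=\beta_{j,t,1}\Big\{1-\sigma\Big(\frac{x-b_{j,t}}{\gamma_{j,t}}\Big)\Big\}+\beta_{j,t,2}\,\sigma\Big(\frac{x-b_{j,t}}{\gamma_{j,t}}\Big),
$$

$$
\alpha_{j,t}=\frac{e^{\theta_{j,t}/\mathbb T}}{\sum_{l=1}^pe^{\theta_{l,t}/\mathbb T}},\qquad \tilde\alpha_{j,t}=\alpha_{j,t}\,\mathbb I(\alpha_{j,t}>\epsilon_\alpha).
$$

The feature set of the $t$-th basis function is $S_t=\{j:\alpha_{j,t}>\epsilon_\alpha\}$. For $B\ge1$, let $\mathcal F(T,B,\epsilon_\alpha)$ be the class of these functions for which every $w$, $\theta$, $\beta$ and $b$ lies in $[-B,B]$ and every $\gamma$ lies in $[1/B,B]$.

### C. Related Work

Localized approximation with two hidden layers was studied by Chui, Li and Mhaskar [3], and Lin [4] used it to derive nearly optimal learning rates. The construction in [4] has two Heaviside units per coordinate for each cell, whereas a SCAN basis function has one smooth unit per coordinate. Neural network operators [5], [6] average the target against a positive kernel built from sigmoids, and their errors are bounded through the tails or moments of the kernel. That method goes back to Bernstein's probabilistic proof of the Weierstrass theorem [7]. Our identity makes it applicable to SCAN.

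The closest work is [1], from which we keep the mixed differences used as output weights and the choice of softmax parameters. Our estimation step is the standard comparison of the excess risk with twice its empirical version; see [8, Chapter 11] and the moment condition in [9]. For selection we use Hoeffding's representation of a U-statistic as an average of i.i.d. means [10]. We prove everything that we need from these methods.

## III. Main Idea

For $0<G\le1$, the geometric series gives

$$
4\,\sigma\Big(\log\frac G3\Big)=\frac{4G}{3+G}=\sum_{m\ge1}\lambda_mG^m,\qquad \lambda_m=4(-1)^{m-1}3^{-m}, \tag{1}
$$

with

$$
\sum_{m\ge1}\lambda_m=1,\qquad\sum_{m\ge1}|\lambda_m|=2,\qquad\sum_{m\ge1}m|\lambda_m|=3. \tag{2}
$$

In a SCAN basis function, $\log G$ is a sum of univariate functions, so every $G^m$ is a product over the coordinates. We choose the factors to be the tail probabilities of a random grid point close to $\mathbf x$. Summing the mixed differences of the target against these probabilities gives the expected value of the target at that point. By (2), the signs of the $\lambda_m$ cost only an absolute constant, whatever the dimension.

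**Remark III.1.** The map $G\mapsto4G/(3+G)$ is the Marshall–Olkin transform $aG/\{1-(1-a)G\}$ of a survival function [11], with $a=4/3$. For $0<a<1$, its power series describes the minimum of a geometric number of independent copies. Equation (1) is the same series with signed weights.

## IV. Theoretical Properties of SCAN

All proofs are given in Section S.A.

### A. Universal Approximation

**Theorem IV.1 (Approximation of one component).** Let $S\subseteq[p]$ have size $d\ge1$, let $r\in\mathbb N$, and let $0<\epsilon_\alpha<1/d$. Suppose that $f_{0,S}:[0,1]^d\to\mathbb R$ satisfies, for some $\rho\in(0,1]$ and $L,F>0$,

$$
|f_{0,S}(\mathbf u)-f_{0,S}(\mathbf v)|\le L\|\mathbf u-\mathbf v\|_2^\rho\ \text{ for all }\mathbf u,\mathbf v,\qquad\|f_{0,S}\|_\infty\le F. \tag{3}
$$

Put

$$
B_\theta=\frac{\mathbb T}2\log\max\Big\{\frac1{d\epsilon_\alpha},\frac{(p-d)\epsilon_\alpha}{1-d\epsilon_\alpha}\Big\}+1,\qquad
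B=\max\{2^dF,\ p\log(3r^4),\ 4r\log r,\ B_\theta\}.
$$

Then there is $f\in\mathcal F(r^d,B,\epsilon_\alpha)$, with every feature set equal to $S$, such that

$$
\sup_{\mathbf x\in\mathcal X}|f(\mathbf x)-f_{0,S}(\mathbf x_S)|\le4Ld^{\rho/2}r^{-\rho}.
$$

This implies [1, Theorem IV.1], whose error bound is in Table I and whose parameter bound is $\max\{2,1/\mathbb T,2^dF,2pr,40dr^2,B_\theta\}$. Indeed, $4r\log r\le40dr^2$. Also $\log(3r^4)\le2r$, because $r^4e^{-2r}\le16e^{-4}<1/3$.

### B. Minimax Optimality

Let $(\mathbf X_i,Y_i)$, $i\in[n]$, be i.i.d. copies of $(\mathbf X,Y)$, with $\mathbb E(Y\mid\mathbf X)=f_0(\mathbf X)$. As in [1], take a measurable minimizer

$$
\hat f_n^{\rm raw}\in\operatorname*{argmin}_{f\in\mathcal F(T_n,B_n,\epsilon_\alpha)}\ \sum_{i=1}^n\{Y_i-f(\mathbf X_i)\}^2,
$$

and let $\hat f_n=\mathcal T_{\beta_n}\hat f_n^{\rm raw}$.

**Assumption IV.2.** The regression function is $f_0(\mathbf x)=\sum_{S\in\mathcal S}f_{0,S}(\mathbf x_S)$, where $\mathcal S$ is a family of subsets of $[p]$ of maximum size $d\ge1$ and every component satisfies (3). In addition, $\mathbb Ee^{c_0Y^2}<\infty$ for some $c_0>0$.

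**Theorem IV.3 (Convergence rate).** Suppose that Assumption IV.2 holds. Fix $c_T>0$, $c_1>0$, $\kappa>1/(2\rho+d)$ and $\epsilon_\alpha\in(0,1/d)$, and set

$$
T_n=\lceil c_Tn^{d/(2\rho+d)}\rceil,\qquad B_n=n^\kappa,\qquad\beta_n=c_1\log n.
$$

There is a constant $C$ such that, for all $n\ge2$,

$$
\mathbb E\|\hat f_n-f_0\|_{2,\mu}^2\le C\omega_n,\qquad\omega_n:=(\log n)^3n^{-2\rho/(2\rho+d)}.
$$

The main theorem of [1] is the case $c_T\ge2^d|\mathcal S|$ and $\kappa>2/(2\rho+d)$. No condition is placed on $\mu$. The power of $n$ matches the classical lower bound [8, Theorem 3.2].

**Remark IV.4 (Global component-selection parameter).** A variant in [1] adds a shared vector to the arguments of all the softmax maps. Our covering bound uses only $\tilde\alpha_{j,t}\ge0$ and $\sum_j\tilde\alpha_{j,t}\le1$, and the shared vector can be set to zero for approximation. Hence all our results hold for this variant, even if that vector is unbounded.

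### C. Component Selection Consistency

For $U\subseteq[p]$, let $Q_Ug$ be obtained from $g$ by integrating out the coordinates outside $U$ against the product of their empirical marginals. Define $\bar Q_Ug$ in the same way with the marginals of $\mu$. The identified components are

$$
\Pi_Sg=\sum_{U\subseteq S}(-1)^{|S|-|U|}Q_Ug,\qquad\bar\Pi_Sg=\sum_{U\subseteq S}(-1)^{|S|-|U|}\bar Q_Ug.
$$

Let $\mathcal S^*=\{S\ne\emptyset:\bar\Pi_Sf_0\ne0\}$ and, for $\tau_n>0$, let $\hat{\mathcal S}_n=\{S\ne\emptyset:\|\Pi_S\hat f_n\|_{2,n}>\tau_n\}$.

**Theorem IV.5 (Selection).** In the setting of Theorem IV.3, suppose that $\mu$ has a density on $\mathcal X$ with values in $[\underline c,\overline c]\subset(0,\infty)$. If $\tau_n\to0$ and $\tau_n^2/\omega_n\to\infty$, then $\mathbb P(\hat{\mathcal S}_n=\mathcal S^*)\to1$.

This is [1, Theorem IV.5], with the wider ranges of $c_T$ and $\kappa$.

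## V. Conclusion

The geometric expansion of the sigmoid turns a SCAN basis function into a signed mixture of product functions. This reduces the multivariate approximation problem to a univariate tail estimate, and the convergence rate then follows by elementary moment bounds. As in [1], the results concern an exact empirical minimizer with $p$ fixed. Guarantees for gradient-based training would need a separate analysis.

---

# Supplementary Material

## S.A. Proofs

### S.A.1. Proof of Theorem IV.1

Relabel the features so that $S=[d]$. Step 1 defines the random grid point, Step 2 derives the identity and the error bound, and Step 3 lists the parameters.

**Step 1: A random grid point.** Put $A=4\log r$. For $x\in[0,1]$, define $g_1(x)=1$ and

$$
g_k(x)=\exp\big\{-A\,\sigma\big(A(k-1-rx)\big)\big\},\qquad 2\le k\le r.
$$

Then $1=g_1\ge g_2\ge\dots\ge g_r>0$. So for fixed $\mathbf x$ and each $m\ge1$, there is a law $\mathbb P_m$ for $\mathbf K\in[r]^d$ with independent coordinates and

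$$
\mathbb P_m(K_j\ge k)=g_k(x_j)^m,\qquad k\in[r].
$$

Using $\sigma(0)=1/2$, $\sigma(-A)\le e^{-A}$ and $A\le e^{A/2}=r^2$, we have

$$
g_k(x)^m\le r^{-2}\ \text{ if }k>rx+1,\qquad 1-g_k(x)^m\le mAe^{-A}\le mr^{-2}\ \text{ if }k\le rx.
$$

These give $\mathbb P_m(K_j>rx_j+1)\le r^{-2}$ and $\mathbb P_m(K_j<rx_j-1)\le mr^{-2}$. The distance $|K_j/r-x_j|$ is always at most $1$, and it is at most $1/r$ outside these two events. Hence

$$
\mathbb E_m\|\mathbf K/r-\mathbf x_S\|_2^2\le d(m+2)r^{-2}. \tag{S1}
$$

**Step 2: The identity.** Let $c_{\mathbf k}=f_{0,S}(\mathbf k/r)$ for $\mathbf k\in[r]^d$, and let $c_{\mathbf k}=0$ if some $k_j=0$. For $\mathbf k\in[r]^d$, define

$$
\Delta_{\mathbf k}=\sum_{\boldsymbol\eta\in\{0,1\}^d}(-1)^{\eta_1+\dots+\eta_d}c_{\mathbf k-\boldsymbol\eta},\qquad
\mathcal M_{\mathbf k}(\mathbf x)=\sigma\Big(-\log3+\sum_{j=1}^d\log g_{k_j}(x_j)\Big),
$$

and put $f=\sum_{\mathbf k}4\Delta_{\mathbf k}\mathcal M_{\mathbf k}$.

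By (1) and independence, $4\mathcal M_{\mathbf k}(\mathbf x)=\sum_m\lambda_m\mathbb P_m(\mathbf K\ge\mathbf k)$. By telescoping, $\sum_{\mathbf k\le\mathbf K}\Delta_{\mathbf k}=f_{0,S}(\mathbf K/r)$. Therefore

$$
f(\mathbf x)=\sum_{m\ge1}\lambda_m\,\mathbb E_mf_{0,S}(\mathbf K/r). \tag{S2}
$$

Since $\sum_m\lambda_m=1$, the Hölder condition, Jensen's inequality and (S1) give

$$
|f(\mathbf x)-f_{0,S}(\mathbf x_S)|\le Ld^{\rho/2}r^{-\rho}\sum_{m\ge1}|\lambda_m|\sqrt{m+2}.
$$

By Cauchy–Schwarz and (2), the last sum is at most $\sqrt{2\cdot7}<4$.

**Step 3: The parameters.**

*Selection weights.* In each basis function, take $\theta_j=B_\theta$ for $j\in S$ and $\theta_j=-B_\theta$ otherwise. The number $q=e^{-2B_\theta/\mathbb T}$ satisfies $q<d\epsilon_\alpha<1$ and $(p-d)\epsilon_\alpha q<1-d\epsilon_\alpha$. Thus the softmax weight on $S$, which is $\alpha=1/\{d+(p-d)q\}$, exceeds $\epsilon_\alpha$ and is at least $1/p$. The weight off $S$ is $q\alpha\le q/d<\epsilon_\alpha$. So the feature set is $S$, and the units off $S$ can be given any admissible parameters.

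*Units.* The term of $f$ with $\mathbf k=\mathbf 1:=(1,\dots,1)$ is the constant $c_{\mathbf 1}$. Write it as $2c_{\mathbf 1}\sigma(0)$, taking $\beta_{j,1}=\beta_{j,2}=b_j=0$ and $\gamma_j=1$. For $\mathbf k\ne\mathbf 1$, which requires $r\ge2$, and for $j\in S$, take

$$
b_j=\frac{k_j-1}r,\qquad\gamma_j=\frac1{rA},\qquad\beta_{j,2}=-\frac{\log3}{d\alpha},\qquad\beta_{j,1}=\beta_{j,2}-\frac A\alpha\,\mathbb I(k_j\ge2).
$$

Then $\alpha\mathcal B_j=-(\log3)/d+\log g_{k_j}$, so the basis function is $\mathcal M_{\mathbf k}$. Both $|\beta_{j,1}|$ and $|\beta_{j,2}|$ are at most $p\log(3r^4)$. Also $|b_j|\le1$ and $1\le1/\gamma_j=4r\log r$.

*Output weights.* If $4Lr^{-\rho}\ge F$, setting all output weights to zero already proves the theorem. So assume $4Lr^{-\rho}<F$. For $\mathbf k\ne\mathbf 1$, pair the terms of $\Delta_{\mathbf k}$ along a coordinate with $k_j\ge2$. This gives $|4\Delta_{\mathbf k}|\le4\cdot2^{d-1}Lr^{-\rho}\le2^dF$. Finally $|2c_{\mathbf 1}|\le2^dF$, so $f\in\mathcal F(r^d,B,\epsilon_\alpha)$. ∎

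### S.A.2. Covering Number

**Lemma S.1.** Let $B\ge1$, $\delta>0$ and $P=T(3p+2)$. The class $\mathcal F(T,B,\epsilon_\alpha)$ can be covered by at most $(1+16PB^4/\delta)^P$ sup-norm balls of radius $\delta$.

*Proof.* Absorb the selection weights into the units by setting

$$
a_t=\sum_j\tilde\alpha_{j,t}\beta_{j,t,1},\qquad v_{j,t}=\tilde\alpha_{j,t}(\beta_{j,t,2}-\beta_{j,t,1}),\qquad s_{j,t}=1/\gamma_{j,t}.
$$

Every member of the class then has the form

$$
\sum_{t=1}^Tw_t\,\sigma\Big(a_t+\sum_{j=1}^pv_{j,t}\,\sigma\big(s_{j,t}(x_j-b_{j,t})\big)\Big),
$$

with $P$ coefficients in $[-2B,2B]$. Regard these coefficients as free. Since $0\le\sigma\le1$ and $0\le\sigma'\le1/4$, each partial derivative with respect to a coefficient is at most $(2B)^3$ in absolute value, throughout this box and for all $\mathbf x\in\mathcal X$. A grid of radius $\delta/\{P(2B)^3\}$ in each coefficient gives the cover. ∎

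### S.A.3. Proof of Theorem IV.3

Write $\mathcal F_n=\mathcal F(T_n,B_n,\epsilon_\alpha)$, $\beta=\beta_n$ and $R(g)=\|g-f_0\|_{2,\mu}^2$. Since $R(\hat f_n)\le(\beta+\|f_0\|_\infty)^2$, finitely many values of $n\ge2$ can be absorbed into $C$. We therefore take $n$ large, so that $\beta\ge\max\{1,\|f_0\|_\infty\}$ and the variable $H=e^{|Y|}\mathbb I(|Y|>\beta)$ satisfies

$$
\mathbb EH\le n^{-2}\,\mathbb Ee^{(1+2/c_1)|Y|}\le1/n.
$$

We use the following consequence of Jensen's inequality, valid for any finite family of random variables:

$$
\mathbb E\max_l\xi_l\le\log\sum_l\mathbb Ee^{\xi_l}. \tag{S3}
$$

**Step 1: Approximation term.** Let $r=\lfloor(T_n/|\mathcal S|)^{1/d}\rfloor$, which has order $n^{1/(2\rho+d)}$. Apply Theorem IV.1 with this $r$ to each nonempty $S\in\mathcal S$. If $\emptyset\in\mathcal S$, represent that constant component by one term $w\sigma(0)$. This uses at most $|\mathcal S|r^d\le T_n$ basis functions, and the parameter bound is $O(r\log r)=o(B_n)$. Adding the networks and padding with zero output weights gives $f^*\in\mathcal F_n$ with

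$$
R(f^*)\lesssim r^{-2\rho}\lesssim\omega_n.
$$

**Step 2: Estimation term.** Put $Z_g=\{Y-g(\mathbf X)\}^2-\{Y-f_0(\mathbf X)\}^2$, and let $\bar Z_g$ be its sample mean. For fixed bounded $g$, we have $\mathbb EZ_g=R(g)$. If $|g|,|h|\le\beta$, then

$$
|Z_g-Z_h|\le2(\beta+|Y|)\,|g(\mathbf X)-h(\mathbf X)|. \tag{S4}
$$

Let $t=1/(32\beta^2)$ and $|g|\le\beta$. We claim that

$$
e^{-tZ_g}\le1-tZ_g+\tfrac t2\{g(\mathbf X)-f_0(\mathbf X)\}^2+H. \tag{S5}
$$

To see this, apply (S4) with $h=f_0$.

- If $|Y|\le\beta$, then $t^2Z_g^2\le\frac t2\{g(\mathbf X)-f_0(\mathbf X)\}^2\le1$. Use $e^{-u}\le1-u+u^2$ for $|u|\le1$.
- If $|Y|>\beta$, then $t|Z_g|\le8t\beta|Y|\le|Y|$. Use $e^{-u}\le1-u+e^{|u|}$.

Taking expectations in (S5) gives $\mathbb Ee^{-tZ_g}\le\exp\{1/n-tR(g)/2\}$. By independence,

$$
\mathbb E\exp\Big[\frac{nt}2\{R(g)-2\bar Z_g\}\Big]\le e. \tag{S6}
$$

Let $\mathcal G_n$ consist of the centers from Lemma S.1 for $\mathcal F_n$ and $\delta=1/n$, clipped at $\beta$. Then $\log|\mathcal G_n|\lesssim T_n\log n$. Clipping is 1-Lipschitz, so we can choose $\hat g\in\mathcal G_n$ with $\|\hat g-\hat f_n\|_\infty\le1/n$. By (S3) and (S6),

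$$
\mathbb E\{R(\hat g)-2\bar Z_{\hat g}\}\le\frac{64\beta^2(1+\log|\mathcal G_n|)}n\lesssim\omega_n.
$$

By (S4), replacing $\hat g$ with $\hat f_n$ changes the left side by at most $6(\beta+\mathbb E|Y|)/n$. Hence

$$
\mathbb E\{R(\hat f_n)-2\bar Z_{\hat f_n}\}\lesssim\omega_n. \tag{S7}
$$

**Step 3: Conclusion.** For every real $u$,

$$
(Y-\mathcal T_\beta u)^2\le(Y-u)^2+H.
$$

Indeed, clipping can increase the loss only if $u$ and $Y$ lie outside $[-\beta,\beta]$ on the same side, and then the left side is at most $Y^2\le e^{|Y|}$. Since $\hat f_n^{\rm raw}$ minimizes the empirical loss over $\mathcal F_n$, it follows that

$$
\mathbb E\bar Z_{\hat f_n}\le\mathbb E\bar Z_{f^*}+\mathbb EH\le R(f^*)+1/n\lesssim\omega_n.
$$

Together with (S7), this gives $\mathbb ER(\hat f_n)\lesssim\omega_n$. ∎

### S.A.4. Proof of Theorem IV.5

We keep the notation of Section S.A.3 and take $n$ large. Steps 1 and 2 bound the errors of $Q_U\hat f_n$ and $Q_Uf_0$, and Step 3 applies the threshold.

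Fix $U\subseteq[p]$ and put $k=1+p-|U|$. For $\mathbf i=(i_0,(i_j)_{j\notin U})\in[n]^k$, let $\mathbf W_{\mathbf i}$ have $j$-th coordinate $X_{i_0,j}$ if $j\in U$, and $X_{i_j,j}$ otherwise. Then $Q_Uh(\mathbf X_{i_0})$ is the average of $h(\mathbf W_{\mathbf i})$ over $(i_j)_{j\notin U}$.

**Step 1: Error from the estimator.** Let $V_g$ be the average of $(g-f_0)^2(\mathbf W_{\mathbf i})$ over the tuples with distinct entries. For such a tuple, the density of $\mathbf W_{\mathbf i}$ is a product of at most $k$ marginal densities. It is therefore at most $\Lambda=\overline c^{\,k}/\underline c$ times the density of $\mu$.

Let $\ell=\lfloor n/k\rfloor$. A permutation of $[n]$ gives $\ell$ disjoint tuples by taking consecutive blocks of length $k$, and the corresponding points $\mathbf W_{\mathbf i}$ are i.i.d. The mean of $(g-f_0)^2$ over these points, averaged over all permutations, equals $V_g$. Convexity and $e^u\le1+2u$ on $[0,1]$ now give, for $|g|\le\beta$,

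$$
\mathbb E\exp\Big\{\frac{\ell V_g}{4\beta^2}\Big\}\le\Big\{1+\frac{2\Lambda R(g)}{4\beta^2}\Big\}^{\ell}\le\exp\Big\{\frac{2\ell\Lambda R(g)}{4\beta^2}\Big\}.
$$

By (S3), Theorem IV.3 and $\|\hat g-\hat f_n\|_\infty\le1/n$,

$$
\mathbb EV_{\hat g}\le2\Lambda\,\mathbb ER(\hat g)+\frac{4\beta^2\log|\mathcal G_n|}{\ell}\lesssim\omega_n.
$$

Tuples with a repeated entry form a fraction at most $k^2/n$ of $[n]^k$. Jensen's inequality thus gives $\|Q_U(\hat g-f_0)\|_{2,n}^2\le V_{\hat g}+4\beta^2k^2/n$. Since $Q_U$ is a contraction in the sup norm,

$$
\mathbb E\|Q_U\hat f_n-Q_Uf_0\|_{2,n}^2\lesssim\omega_n. \tag{S8}
$$

**Step 2: Error from the empirical marginals.** Put $D_{\mathbf i}=f_0(\mathbf W_{\mathbf i})-\bar Q_Uf_0(\mathbf X_{i_0})$. Then $\|Q_Uf_0-\bar Q_Uf_0\|_{2,n}^2$ is the average of $D_{\mathbf i}D_{\mathbf i'}$ over the pairs with $i_0=i_0'$. If the $2k-1$ indices of a pair are distinct, the two factors are independent and centered given $\mathbf X_{i_0}$, so their product has mean zero. The other pairs form a fraction at most $2k^2/n$. Hence

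$$
\mathbb E\|Q_Uf_0-\bar Q_Uf_0\|_{2,n}^2\le8k^2\|f_0\|_\infty^2/n. \tag{S9}
$$

**Step 3: Thresholding.** Combining (S8) and (S9) over $U\subseteq S$ gives $\mathbb E\|\Pi_S\hat f_n-\bar\Pi_Sf_0\|_{2,n}^2\lesssim\omega_n$. By Markov's inequality, with probability tending to one,

$$
\max_{S\subseteq[p]}\|\Pi_S\hat f_n-\bar\Pi_Sf_0\|_{2,n}\le\tau_n.
$$

On this event, no set outside $\mathcal S^*$ is selected. For $S\in\mathcal S^*$, the function $\bar\Pi_Sf_0$ is continuous and nonzero. The law of large numbers and the lower bound on the density give

$$
\|\bar\Pi_Sf_0\|_{2,n}\to\|\bar\Pi_Sf_0\|_{2,\mu}>0\quad\text{almost surely}.
$$

Since $\tau_n\to0$, these finitely many norms all exceed $2\tau_n$ with probability tending to one. On the intersection of the two events, $\hat{\mathcal S}_n=\mathcal S^*$. ∎
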